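# Sparser Boolean Tensor Factorizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Miettinen proved that an $N$-way binary tensor with $m$ ones and Boolean rank $r$ has a rank-$r$ Boolean CP decomposition whose factors contain at most $Nm$ ones. We lower this bound to $N(m+r)/2$. For matrices this gives $m+r$, the exact worst case for every $m$ and $r$. If $(N-1)r$ components are allowed, then $m+(N-1)^2r$ ones suffice.**

**Both bounds are cases of one trade-off, which we determine up to an absolute constant: with $tr$ components, the best coefficient of $m$ is $\Theta(1+N/t)$. At the Boolean rank itself the coefficient lies between $0.317(N-1)$ and $N/2$, and it equals 1 only for matrices. Our upper bounds come with a polynomial-time algorithm that sparsifies any given decomposition.**

***Keywords*-Boolean tensor factorization; CP factorization; Boolean rank; sparsity; biclique cover**

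## I. Introduction

One reason to factorize binary data over the Boolean semiring is that sparse data has sparse factors. Miettinen proved this for matrices [1] and then for tensors [2, Theorem 3]: an $N$-way binary tensor $\mathcal X$ with $|\mathcal X|$ ones and Boolean rank $r$ has a rank-$r$ decomposition with at most $N|\mathcal X|$ ones in its factors. The bound is attained when every one of the tensor needs its own component. Such a tensor has no structure to discover, so it is natural to ask what happens when $r$ is much smaller than $|\mathcal X|$.

We show that the bound can then be nearly halved without adding components, and that the factor $N$ disappears from the leading term if $(N-1)r$ components are allowed. We also construct tensors showing that only constant factors can still be gained. For large $N$, the coefficient we obtain at the Boolean rank is within a factor of $1.58$ of the optimum.

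After the definitions, we prove the upper bound and then the lower bounds. We close with the algorithm and related work.

## II. Background and Basic Definitions

### A. Notation

Throughout, $N\ge2$ and $[k]=\{1,\dots,k\}$. A *position* is an element of $V_1\times\dots\times V_N$, where $V_i$ is the finite index set of mode $i$. We identify a binary tensor with the set of positions of its ones, which we call its *points*. A *mode-$i$ fiber* is a set of positions obtained by fixing all coordinates but the $i$th.

A *box* is a nonempty product $B=B_1\times\dots\times B_N$, that is, a binary rank-1 tensor. Its *weight* is $\sum_i|B_i|$. A box is *thin* if it lies in one fiber and *thick* otherwise.

### B. Ranks and Factorizations

**Definition 1** (Cover and Boolean rank)**.** A *cover* of $\mathcal X$ is a list of boxes whose union is $\mathcal X$. The least length of a cover is $\operatorname{rank}_B(\mathcal X)$.

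Covers are the same as exact Boolean CP decompositions without zero components. The columns of the factor matrix $\boldsymbol A^{(i)}$ are the indicator vectors of the sides $B_i$, so the total weight of the cover is $\sum_i|\boldsymbol A^{(i)}|$. A point is *private* to a box of the cover if no other box of the list contains it.

**Definition 2** (Sparsity coefficient)**.** Let $t\ge1$ be an integer. A pair $c,C\ge0$ is *admissible* for $(N,t)$ if every $N$-way binary tensor $\mathcal X$ has a cover with at most $t\operatorname{rank}_B(\mathcal X)$ boxes and weight at most
$$c\,|\mathcal X|+C\operatorname{rank}_B(\mathcal X).$$
The infimum of $c$ over all admissible pairs is $c(N,t)$.

The theorem of [2] gives $c(N,t)\le N$. A single long thin box shows that $c(N,t)\ge1$.

## III. Theory

### A. Sparsity of Decompositions

The proof in [2] removes indices that contribute no private point. We combine that step with a second one, which replaces groups of boxes by fibers. This lets us count shared points as well as private ones.

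**Theorem 1.** *Let the $N$-way binary tensor $\mathcal X$ have a cover with $r$ boxes, and let $1\le t\le N-1$ be an integer. Then $\mathcal X$ has a cover with $R\le tr$ boxes such that, for every set $I$ of $t+1$ modes,*
$$\sum_{i\in I}|\boldsymbol A^{(i)}|\le|\mathcal X|+tR.\tag{1}$$
*Consequently,*
$$\sum_{i=1}^N|\boldsymbol A^{(i)}|\le\frac{N}{t+1}\bigl(|\mathcal X|+tR\bigr).\tag{2}$$

*Proof:* Let a thin box cost 1 and a thick box cost $t$. The given cover costs at most $tr$. Apply the following steps as long as possible.

- *Trim.* If $v\in B_i$ and no private point of $B$ has $i$th coordinate $v$, remove $v$ from $B_i$. Discard $B$ if it becomes empty.
- *Exchange.* If the union of a set $S$ of thick boxes meets fewer than $t|S|$ mode-$i$ fibers, replace $S$ by the intersections of that union with those fibers.

Both steps preserve the union. An exchange lowers the cost, and a trim lowers the weight without raising the cost. Hence the process stops, at a cover with $R\le tr$ boxes.

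Fix two distinct modes $i$ and $k$. Hall's theorem [3] says that a finite family of sets has distinct representatives if any $j$ of the sets together contain at least $j$ elements. For each thick box, take $t$ copies of the set of mode-$i$ fibers that meet it. Hall's condition holds because no exchange is possible. We can therefore assign to each thick box $t$ mode-$i$ fibers that meet it, with no fiber assigned twice.

We now choose a subset $C_B$ of every box $B$. If $B$ is thin, all its points are private, since no trim is possible, and we put $C_B=B$.

If $B$ is thick, choose for each $v\in B_k$ a private point with $k$th coordinate $v$. Let $C_B$ consist of these points and all points of $B$ on its $t$ assigned fibers. Each assigned fiber contains $|B_i|$ points of $B$. At most one of them is a chosen private point, since the $k$th coordinate is constant on the fiber. Thus
$$|C_B|\ge|B_k|+t(|B_i|-1).$$

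The sets $C_B$ are pairwise disjoint. Indeed, a point in two of them is not private, so both boxes are thick and the mode-$i$ fiber of the point was assigned to both. Therefore
$$\sum_{B\text{ thick}}\bigl(|B_k|+t|B_i|-t\bigr)+\sum_{B\text{ thin}}|B|\le|\mathcal X|.\tag{3}$$

Average (3) over all ordered pairs of distinct $i,k\in I$. A thick box contributes exactly $\sum_{i\in I}|B_i|-t$, and a thin box contributes at least that much. This proves (1). Averaging (1) over all $I$ gives (2). ∎

Take $r=\operatorname{rank}_B(\mathcal X)$. For $t=1$ we must have $R=r$, so some rank-$r$ decomposition satisfies
$$\sum_{i=1}^N|\boldsymbol A^{(i)}|\le\frac N2\bigl(|\mathcal X|+r\bigr).\tag{4}$$
This is strictly below $N|\mathcal X|$ unless $r=|\mathcal X|$. For $t=N-1$ the weight is at most $|\mathcal X|+(N-1)R$, and this bound is exact.

**Proposition 2.** *For all $1\le r\le m$ there is an $N$-way tensor with $m$ ones and Boolean rank $r$ in which every cover with $R$ boxes has weight at least $m+(N-1)R$.*

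*Proof:* Take $r$ thin boxes with $m$ points in total, using disjoint indices in every mode. A box $B$ inside their union lies in one of them, so its weight is $|B|+N-1$. ∎

In particular, the worst case for rank-$r$ factorizations of matrices is exactly $m+r$.

### B. Lifting a Pattern

For the lower bounds we take many copies of a small tensor $\mathcal T$, the *pattern*, and let the copies share most of their points.

Choose pairwise disjoint boxes of positions, called *cells*. They need not lie inside $\mathcal T$. Give each cell $F$ a variable $z_F$. Let $Z$ be a finite nonempty set of *labels* $z=(z_F)_F$ such that every $z\in Z$ agrees outside $F$ with exactly $\mu_F$ members of $Z$, itself included.

For $v\in V_i$ and a position $p$, define
$$v^z=\bigl(v,\,(z_F:v\notin F_i)\bigr),\qquad p^z=(p_1^z,\dots,p_N^z).$$
We say that $v$ *records* $z_F$ if $v\notin F_i$, and we call $p^z$ a *lift* of $p$. The lift $B^z$ of a box is a box. Let $\mathcal T^Z=\{p^z:p\in\mathcal T,\ z\in Z\}$. Erasing the labels maps every box in $\mathcal T^Z$ to a box in $\mathcal T$.

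**Lemma 3.** *(i) A position has $|Z|$ distinct lifts if it lies in no cell, and $|Z|/\mu_F$ if it lies in the cell $F$.*

*(ii) Let $p,q$ lie in no cell. Suppose that a box in $\mathcal T^Z$ contains $p^z$ and $q^{z'}$, and that $z_F\ne z'_F$. Then, for some $i$, the mode-$i$ fibers through $p$ and $q$ both meet $F$, and $p_i$ is the only coordinate of $p$ that records $z_F$.*

*Proof:* Some coordinate of $p$ records $z_F$ if and only if $p\notin F$. This gives (i).

For (ii), the sets $J=\{i:p_i\notin F_i\}$ and $J'=\{i:q_i\notin F_i\}$ are nonempty. Suppose that $i\in J$ and $k\in J'$ are distinct. The box contains a point with coordinates $p_i^z$ and $q_k^{z'}$. That point is a lift, so $z_F=z'_F$, a contradiction. Hence $J=J'=\{i\}$ for some $i$. ∎

### C. Lower Bounds at the Boolean Rank

The next lemma lets us ignore most points of a pattern.

**Lemma 4.** *Let $\mathcal T$ be the union of boxes $B^1,\dots,B^b$. In each box choose a set $D^j\subseteq B^j$ of marked points and an anchor $s^j\in D^j$. Assume that*

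$(*)$ *no box in $\mathcal T$ contains both $s^j$ and a point of $D^l$ with $l\neq j$.*

*Let $\kappa$ count the points of $\mathcal T$ that are marked or share a fiber with an anchor. Let $\omega$ be the sum over $j$ of the weight of the smallest box containing $D^j$. Then every pair $(c,C)$ admissible for $(N,1)$ satisfies*
$$\omega\le c(\kappa+1)+Cb.$$

*Proof:* Make each point of $\mathcal T$ not counted by $\kappa$ a one-point cell. Let the variables range independently over $|\mathcal T|$ values. By Lemma 3(i), $\mathcal X=\mathcal T^Z$ has at most $|Z|(\kappa+1)$ points.

Suppose that a box in $\mathcal X$ contains $(s^j)^z$ and $q^{z'}$ with $q\in D^l$. Then $l=j$ by $(*)$. Also $z'=z$ by Lemma 3(ii), as no fiber through $s^j$ meets a cell.

Thus the $b|Z|$ lifted anchors need distinct boxes. Since the lifted boxes cover $\mathcal X$, its rank is $b|Z|$. In a cover of that length every box contains exactly one lifted anchor, and the box containing $(s^j)^z$ is the only one that can meet $(D^j)^z$. The cover therefore has weight at least $|Z|\omega$. Divide by $|Z|$. ∎

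**Theorem 5.** *For every $N\ge2$,*
$$0.317\,(N-1)<\frac{2(N-1)}{3(1+\ln3)}\le c(N,1)\le\frac N2.$$

*Proof:* The upper bound is (4). The lower bound is trivial for $N=2$, so let $n=N-1\ge2$. Fix $d\in[n]$ and an admissible pair $(c,C)$.

Let $S$ be the set of nonnegative integer vectors of length $n$ with sum $L$. Let $h(s)$ be the $d$th smallest entry of $s\in S$. Index the last mode by $\{0\}\cup S$. The pattern is the union of the boxes
$$B^s=\{0,\dots,s_1\}\times\dots\times\{0,\dots,s_n\}\times\{0,s\},\qquad s\in S.$$
The anchor of $B^s$ is $(s;0)$. Its other marked points are
$$\bigl(\min(s_1,\theta),\dots,\min(s_n,\theta);\,s\bigr),\qquad\theta=0,\dots,h(s).$$

Let $s'\neq s$. A box containing $(s;0)$ and $(s';0)$ contains a position whose first $n$ coordinates sum to more than $L$. A box containing $(s;0)$ and a point with last coordinate $s'$ contains $(s;s')$. Neither position belongs to the pattern, so $(*)$ holds.

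The pattern has $\binom{L+n}{n}=|S|(L+n)/n$ points with last coordinate 0. The only other point sharing a fiber with $(s;0)$ is $(s;s)$. Hence
$$\kappa\le\sum_{s\in S}\Bigl(\frac Ln+h(s)+3\Bigr),\qquad \omega\ge\sum_{s\in S}\sum_{i=1}^n\min(s_i,h(s)).$$

As $L\to\infty$, the distribution of $s/L$ for uniform $s\in S$ tends to the uniform distribution on the standard simplex. Let $x_1\le\dots\le x_n$ be the sorted coordinates of a uniform point of that simplex, and put $x_0=0$. The substitution $y_j=(n-j+1)(x_j-x_{j-1})$ maps the sorted region linearly and bijectively onto the simplex. So each $y_j$ has mean $1/n$. Moreover,
$$\sum_i\min(x_i,x_d)=\sum_{j\le d}y_j,\qquad x_d=\sum_{j\le d}\frac{y_j}{n-j+1}.$$

Apply Lemma 4, multiply by $n/(L|S|)$, and let $L\to\infty$. We obtain
$$d\le c\,(1+g(d)),\qquad\text{where } g(d)=\sum_{j\le d}\frac1{n-j+1}.$$
This also holds for $d=0$. It therefore holds for all real $d\in[0,n]$ when $g$ is interpolated linearly. The slope of $g$ at $u$ is at most $1/(n-u)$, so $g(2n/3)\le\ln3$. Taking $d=2n/3$ finishes the proof. ∎

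Theorem 5 leaves open whether 3-way tensors behave like matrices. They do not.

**Theorem 6.** *For every $N\ge3$ we have $c(N,1)\ge12/11$. Thus $c(N,1)=1$ if and only if $N=2$.*

*Proof:* Adding modes with a single index reduces the claim to $N=3$. We count modes modulo 3. Let $k\geq2$, $K=k^2$, $G=\mathbb Z_K$, and $\Gamma=\{\alpha^+,\alpha^-:\alpha\in G\}$. Regard $[k]$ as a subset of $G$. The subscript $-i$ deletes the $i$th entry of a triple. The pattern is a union of two kinds of boxes.

*Cubes.* For $u\in\Gamma^3$ and $g\in G^3$ there is a cube. Its $i$th side consists of one *outer* index $(u,g_{-i})$ and $k$ *inner* indices $(u_{-i},g_i,a)$, $a\in[k]$. Its anchor is its all-outer point. Its other marked points are the $k$ all-inner points that use the same $a$ in every mode. Any two outer coordinates of a point of a cube determine the cube, and so do three inner coordinates.

*Sheets.* Fix a mode $i$ and an inner index $x=(u_{-i},g_i,a)$. We list coordinates in the order $i,i+1,i+2$. For $\gamma\in\Gamma$ and $h\in G$, define two outer indices that agree with $x$ on $u_{-i}$ and $g_i$:

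- $\operatorname{row}(\gamma,h)$ is the one in mode $i+1$ with $u_i=\gamma$ and $g_{i+2}=h$;
- $\operatorname{col}(\gamma,h)$ is the one in mode $i+2$ with $u_i=\gamma$ and $g_{i+1}=h$.

For $\alpha,\beta\in G$, put $y=\operatorname{row}(\beta^-,\alpha+a)$ and $y'=\operatorname{col}(\alpha^+,\beta+a)$. The corresponding sheet is
$$\{x\}\times\bigl(\operatorname{row}(\alpha^+,G)\cup\{y\}\bigr)\times\bigl(\operatorname{col}(\beta^-,G)\cup\{y'\}\bigr).$$
Its anchor is $(x,y,y')$. Its other marked points are $(x,\operatorname{row}(\alpha^+,h),\operatorname{col}(\beta^-,h))$, $h\in G$.

Every point of the pattern with exactly one inner coordinate has the form $(x,\operatorname{row}(\gamma,h),\operatorname{col}(\gamma',h'))$ and falls into one of three cases.

1. We have $\gamma=\gamma'$. The point lies in a cube and shares a fiber with its anchor.
2. The signs of $\gamma,\gamma'$ are $+,-$. The point lies in one sheet and in no cube.
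3. The signs are $-,+$. The point is the anchor of a sheet and lies in no other sheet or cube.

We check $(*)$. Each side of a box through an anchor is confined to the indices of pattern points on the corresponding fiber. By the cases above, all points on a fiber through the anchor of a cube lie in that cube. So every box through this anchor lies in the cube, which contains no marked point of another box.

Now let a box $Q$ in the pattern contain the anchor $(x,y,y')$ of a sheet. Since $y$ and $y'$ have different values of $u_i$, every point on the mode-$i$ fiber through the anchor falls into case 3. The pair $y,y'$ determines $u_{-i},g_i,\alpha,\beta$, and $a$. Hence $Q_i=\{x\}$.

The mode-$(i+1)$ fiber through the anchor has just $k$ points outside the sheet. They come from the cubes that use $y'$, and their coordinate in mode $i+1$ is inner with $u_i=\alpha^+$. Likewise, the mode-$(i+2)$ fiber has just $k$ points outside the sheet, and their coordinate in mode $i+2$ is inner with $u_i=\beta^-$.

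As $\alpha^+\ne\beta^-$, the box $Q$ contains no all-inner point. Any marked point in $Q$ thus has two outer coordinates and lies in the sheet. By cases 2 and 3 it is marked for no other box. This proves $(*)$.

There are $M=8K^6$ cubes and $3\cdot4K^3k\cdot K^2=3kM/(2K)$ sheets, so $b=O(M)$. Counting the points of case 1 with the cubes,
$$\omega\ge3kM+2K\cdot\frac{3kM}{2K}=6kM,$$
$$\kappa\le(4k+1)M+(K+2k+1)\frac{3kM}{2K}=\Bigl(\frac{11}2+o(1)\Bigr)kM.$$
Let $k\to\infty$ in Lemma 4. ∎

### D. Lower Bounds with Extra Components

Anchors no longer control a cover that has spare boxes. Instead, we construct a tensor in which a box can cover many marked points only by paying for each of them in about half of the modes.

**Theorem 7.** *For all $N\ge2$ and $t\ge1$,*
$$\max\Bigl\{1,\frac{N}{16t+4}\Bigr\}\le c(N,t)\le\max\Bigl\{1,\frac N{t+1}\Bigr\}.$$

*Proof:* The upper bound follows from Theorem 1, applied with $\min\{t,N-1\}$. For the lower bound we may assume $N\ge6$. Put $n=N-1$, $d=\lfloor N/2\rfloor\ge3$, and $k=2t\sigma$, where the integer $\sigma$ tends to infinity. Fix a prime $\ell\ge\sigma k$.

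*The pattern.* For each $d$-set $I\subseteq[n]$ and each injection $x:[n]\setminus I\to[k]$, define a box $B(I,x)$. Its side is $[k]$ in the modes $i\in I$ and $\{x_i\}$ in the modes $i\in[n]\setminus I$. Its last side is $[k]$ with the values of $x$ removed. Let $\mathcal T$ be the union of these $b\sim\binom ndk^{n-d}$ boxes.

The *multiplicity* of a position $(y,\theta)\in[k]^n\times[k]$ is the number of entries of $y$ equal to $\theta$. It is at most $d$ on $\mathcal T$. Mark the points of multiplicity $d$. Each lies in exactly one $B(I,x)$, and there are $h=b(k-n+d)$ of them.

*The cells.* We use three kinds of cells:

- a *line cell* $\{y\}\times([k]\setminus\{\theta\})$ for each marked point $(y,\theta)$;
- a *grid cell* $\{(y,\theta):y_i=\theta\iff i\in J\}$ for each $\theta\in[k]$ and each $(d-1)$-set $J\subseteq[n]$;
- a one-point cell for each remaining unmarked point of $\mathcal T$.

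Line cells have multiplicity at most 1, grid cells have multiplicity $d-1\ge2$, and a marked point is determined by its $y$. So the cells are disjoint and contain no marked point.

Consider the fibers through a marked point of $B(I,x)$. The one in mode $N$ meets only its line cell. Each one in a mode of $I$ meets only one cell, which is a grid cell. The others meet no cell.

*The labels.* The variables of one-point cells range freely over $\ell|\mathcal T|$ values. For a line or grid cell $F$, let $z_F=(\alpha_F,(\beta_{FF'})_{F'\ne F})$, with entries in $\mathbb F_\ell$, where $F'$ runs over the other line and grid cells. Let $Z$ consist of all labels satisfying
$$\beta_{FF'}+\beta_{F'F}=\alpha_F\alpha_{F'}\quad\text{for all }F\ne F'.\tag{5}$$
Given the other variables, $\alpha_F$ is arbitrary and determines $z_F$. Thus $\mu_F=\ell$, and $\varphi(z)=\sum_F\alpha_F$ takes all values equally often on $Z$.

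*The tensor.* Keep the lifted box $B(I,x)^z$ if
$$\varphi(z)-\sigma\sum_ix_i\in\{0,\dots,\sigma-1\}\pmod\ell.\tag{6}$$
Let $\mathcal X$ be the union of the kept boxes. Each $B(I,x)$ is kept for $\lambda=\sigma|Z|/\ell$ labels. If $x,x'$ differ in exactly one entry, then $B(I,x)^z$ and $B(I,x')^z$ are not both kept, because $\ell\ge\sigma k$.

Call a point of $\mathcal X$ marked if it is a lift of a marked point. There are $\lambda h$ such points, and $\operatorname{rank}_B(\mathcal X)\le\lambda b=o(\lambda h)$. By Lemma 3(i) and $\binom n{d-1}\le\binom nd$,
$$|\mathcal X|\le\lambda h+\frac\lambda\sigma\Bigl(hk+\binom n{d-1}k^{n-d+2}+1\Bigr)\le(1+4t+o(1))\lambda h.\tag{7}$$

*Claim. Every box $Q\subseteq\mathcal X$ either contains at most $\sigma$ marked points, or its marked points have pairwise distinct values of $\theta$.*

Let $(y,\theta)^z$ and $(y',\theta')^{z'}$ be marked points of $Q$.

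First, $z\ne z'$ implies $\theta=\theta'$. By Lemma 3(ii), fibers of the same mode through the two underlying points meet the same line or grid cell, and that cell determines $\theta$.

Second, $\theta=\theta'$ implies $y=y'$. The two points have the same set $I$, since otherwise $\mathcal T$ would contain a point of multiplicity above $d$. Suppose that $y_i\ne y'_i$ for some $i\in[n]\setminus I$. Replacing the $i$th coordinate of the first point by that of the second gives another marked point of $Q$. Its label is again $z$: the mode-$i$ fiber meets no cell, so the unchanged coordinates record all of $z$. Two boxes whose $x$ differ in exactly one entry would then be kept for the label $z$, which is impossible.

Now suppose that two distinct marked points of $Q$ have the same $\theta$. They are lifts of one point $p$ with different labels. Every other marked point of $Q$ differs in label from at least one of them, so it too is a lift of $p$. The lifts of $p$ in $Q$ form a box. Let $Y$ be their set of labels.

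By Lemma 3(ii), the members of $Y$ differ only at cells that meet a fiber through $p$. There is at most one such cell per mode, and only the coordinate in that mode records its variable. These variables therefore vary independently on $Y$.

If two of them, $z_F$ and $z_{F'}$, were nonconstant, $Y$ would contain four labels that agree elsewhere and combine two values of $z_F$ with two values of $z_{F'}$. The alternating sum of their equations (5) gives
$$(\alpha_F-\alpha'_F)(\alpha_{F'}-\alpha'_{F'})=0.$$
Both factors are nonzero, because $\alpha_F$ determines $z_F$ given the other variables, and likewise for $F'$. So only one variable is nonconstant on $Y$. Then $\varphi$ is injective on $Y$, and (6) gives $|Y|\le\sigma$. This proves the claim.

Finally, take a cover of $\mathcal X$ with at most $t\operatorname{rank}_B(\mathcal X)\le t\lambda b$ boxes. Those with at most $\sigma$ marked points together cover at most $\sigma t\lambda b=(1/2+o(1))\lambda h$ marked points.

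In any other box, each marked point uses $d+1$ indices that are lifts of its own $\theta$. By the claim, no two marked points of the box share such an index. The cover therefore has weight at least
$$(d+1)(1/2-o(1))\lambda h\ge(N/4-o(1))\lambda h.$$
Comparing with (7) gives $c(N,t)\ge N/(16t+4)$. ∎

## IV. Algorithms

Computing the Boolean rank is NP-hard [2], but Theorem 1 does not need an optimal cover. Its proof can be run on the output of any factorization algorithm.

**Algorithm 1** `Sparsify`

**Input:** A cover with $r$ boxes and an integer $1\le t\le N-1$.

1. Trim until no trim is possible.
2. For each mode, compute a maximum matching between $t$ copies of each thick box and the fibers of that mode that meet it.
3. If every matching covers all copies, return the cover.
4. Otherwise, let $S$ be the set of boxes reachable by alternating paths from an unmatched copy. Exchange $S$ in that mode and go to step 1.

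**Corollary 8.** *Suppose that an approximate Boolean CP decomposition of $\mathcal X$ has $r$ components and errs in $e$ positions. In time polynomial in $N$, $r$, and $|\mathcal X|+e$, `Sparsify` returns a decomposition with the same reconstruction, with $R\le tr$ components, and with at most $\frac N{t+1}(|\mathcal X|+e+tR)$ ones in its factors.*

*Proof:* The input covers its own reconstruction, which has $m\le|\mathcal X|+e$ points. The copies reached in step 4 outnumber their neighbouring fibers, so $S$ can be exchanged. In step 3 no exchange is possible, so the proof of Theorem 1 gives the bound. There are at most $tr$ exchanges, and each run of step 1 makes at most $Ntrm$ trims. All boxes have at most $m$ points, so each step takes polynomial time. ∎

## V. Related Work

The closest results are Miettinen's bounds $2|\mathcal X|$ for matrices [1] and $N|\mathcal X|$ for tensors [2]. The trimming step and the use of private points are his. We know of no earlier improvement of either bound. For surveys of Boolean factorization and Boolean rank, see [4], [5].

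Another line of work minimizes the weight of a cover without tying its length to the Boolean rank. It includes the bounds of Lupanov [6] and of Chung, Erdős, and Spencer [7], and the asymptotically optimal hypergraph decompositions of Krapivin et al. [8]. Those bounds are stated in terms of the dimensions and the density of the data.

Our lower bounds use several known ideas. Anchors form an isolated set, also called a fooling set, which is a standard certificate for Boolean rank (see [5]). Indices that record all variables but their own resemble the number-on-the-forehead model [9]. Heavily overlapping boxes with private diagonals are akin to graphs made of induced matchings [10]. Equation (5) is the classical point–line construction of graphs without 4-cycles [11]. The substitution in Theorem 5 is the usual one for order statistics [12].

## VI. Conclusions

The bound $N|\mathcal X|$ can be replaced by $N(|\mathcal X|+r)/2$ at the same rank, and for matrices this is exact. With $t$ times as many components, the optimal coefficient of $|\mathcal X|$ is $\Theta(1+N/t)$, uniformly in $N$ and $t$.

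We have not determined the exact value of $c(N,t)$ for $t<N-1$. The first open case is $12/11\le c(3,1)\le3/2$.
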